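\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\mset}{\mathbf{Z}_{1:N}}
\newcommand{\MEMR}{\mathrm{MEMR}_{\log}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\varepsilon}

\title{Epistemic Uncertainty in Bayesian Meta-Learning:\\ From $\log N$ to a Sharp $\log\log N$}
\author{Claude}
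\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum excess meta-risk (MEMR) measures the epistemic uncertainty of an optimal Bayesian meta-learner that has seen $N$ tasks with $m$ samples each. Jose, Park and Simeone bounded it, under the log-loss, by a per-task term plus a hyperparameter term. For a regular model with a $d$-dimensional hyperparameter, their hyperparameter term is of order $d\log N/(Nm)$. We show that it can be replaced by $(1+o(1))\,d\log\log N/(Nm)$ when the prior depends analytically on the hyperparameter, as Gaussian and exponential-family priors do. The bound is non-asymptotic and holds for every likelihood, with no smoothness, identifiability or Fisher information condition. A converse for location priors shows that the iterated logarithm and the constant $d$ are both exact in the worst case over likelihoods, uniformly in $m$. Analyticity cannot simply be dropped, since a Laplace prior forces a term of order $\log N/(Nm)$. If instead the likelihood and $m$ are fixed and the hyperparameter is confined to a compact set, the hyperparameter term is $O(1/N)$, even for singular models. The upper bounds also apply to the per-task term when the likelihood is analytic.
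\end{abstract}

\section{Introduction}

\textbf{Bayesian learning and epistemic uncertainty.} A Bayesian learner predicts a label $Y$ from an input $X$ and a training set $\Zb$, without seeing the parameter $W$ that generated them. Its excess log-loss over a predictor that sees $W$ is the conditional mutual information (MI) $I(Y;W|X,\Zb)$. Xu and Raginsky \cite{XR} proposed this \textbf{minimum excess risk (MER)} as a measure of epistemic uncertainty.

\medskip\noindent
\textbf{Bayesian meta-learning.} In meta-learning the prior $P_{W|U}$ depends on an unknown hyperparameter $U\in\R^d$. The learner also receives data $\mset$ from $N$ other tasks that share $U$, with $m$ samples per task. The resulting excess loss is the \textbf{minimum excess meta-risk (MEMR)}. The main theorem of Jose, Park and Simeone \cite[Theorem~4.2]{JPS} states that
\begin{equation}\label{eq:JPS}
\MEMR\le \frac{I(U;\mset)}{Nm}+\frac{I(W;\Zb|U)}{m}.
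\end{equation}
The first term accounts for not knowing the prior. Under regularity conditions its numerator is $\frac d2\log N+O(1)$ \cite[Lemma~4.3]{JPS}.

That numerator counts all the information collected about $U$, whereas the prediction error depends only on how fast information is still arriving. For a fixed regular model, the latter can be read off from an asymptotic expansion. The likelihoods used in meta-learning, however, are typically neural networks, for which such expansions are unavailable or not uniform. The prior, on the other hand, is typically simple. We therefore ask for the best hyperparameter term that can be guaranteed from the prior alone.

\medskip\noindent
\textbf{Contributions.}
\begin{enumerate}
\item For analytic priors and \emph{every} likelihood, we prove a finite-sample bound (Theorem~\ref{thm:main}) which gives
\begin{equation}\label{eq:intro}
\MEMR\le (1+o(1))\,\frac{d\log\log N}{Nm}+\frac{I(W;\Zb|U)}{m}.
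\end{equation}
Here $o(1)\to0$ as $N\to\infty$, uniformly in $m$ and in the likelihood. If the likelihood is analytic too, the rate $\log m/m$ of the per-task term improves to $\log\log m/m$.
\item We prove that \eqref{eq:intro} is sharp, including its constant (Theorem~\ref{thm:lower}). This determines the worst-case hyperparameter term for the Gaussian hierarchy used in \cite{JPS}. The same construction shows that for Laplace priors the order $\log N$ cannot be improved.
\item We show that the iterated logarithm is a cost of uniformity. For each fixed analytic model on a compact set it disappears, at either level of the hierarchy (Theorem~\ref{thm:fixed}).
\end{enumerate}
All proofs are in the appendices.

\section{Related Work}

\textbf{Information-theoretic analysis of the excess risk.} The inequality $\mathrm{MER}\le I(W;\Zb)/m$ is from \cite{XR}. For a fixed smooth, identifiable model with nonsingular Fisher information, the expansion of Clarke and Barron \cite{CB} yields an asymptotic rate with no logarithm \cite{XR,HK}. Hafez-Kolahi et al.\ \cite{HK} add rate-distortion lower bounds. Watanabe \cite{Wat} obtains asymptotics for fixed singular analytic models at a fixed true distribution. None of these asymptotic rates is uniform over likelihoods, and Theorem~\ref{thm:lower} shows that a uniform $O(1/N)$ bound is false.

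\medskip\noindent
\textbf{Bayesian meta-learning.} The information-theoretic study of hierarchical Bayesian learners goes back to Baxter \cite{Bax}. The closest successors of \cite{JPS} that we know are \cite{FI} and \cite{JLLV}. Futami and Iwata \cite{FI} turn \eqref{eq:JPS} into an identity by subtracting conditional MIs between samples and between tasks. The subtracted terms are differences of the information increments whose size is in question, and no rate uniform over likelihoods is derived from them. Jeon et al.\ \cite{JLLV} show that the right side of \eqref{eq:JPS} is exactly the excess loss \emph{averaged over the whole training history}, and they bound it by rate-distortion functions. For that average the $\log N$ is real. Our bounds concern the loss on the new task.

\medskip\noindent
\textbf{Local entropy and polynomial approximation.} The principle that local entropy governs estimation is due to Le Cam and Birg\'e \cite{LC,Bir}. See Jia, Polyanskiy and Wu \cite{JPW} for the contrast with global entropy under the Kullback--Leibler (KL) loss. We use a version of this principle obtained by subtracting the two MI bounds of Haussler and Opper \cite{HO}. Polynomial approximation is used to bound the local entropy of Gaussian mixtures in \cite{CW}. There the channel is Gaussian and the mixing law is arbitrary, while here the mixing law is parametric and the channel is arbitrary. Covering numbers of polynomial images are studied in \cite{ZK}. We derive the variant we need from random hyperplanes and a theorem of Warren \cite{War}. Our smoothing kernel is a fast decreasing polynomial in the sense of \cite{IT}. The converse combines superoscillation \cite{Ber} with a strong converse in the style of Arimoto \cite{Ari}.

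\section{Problem Setting}

We use the model of \cite{JPS}. All spaces are standard Borel and logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Conventional Bayesian Learning}\label{sec:conv}

We need the single-level model at both levels of the hierarchy, so we give it neutral notation. Let $\Theta\sim\pi$, and let $S_1,S_2,\dots$ be i.i.d.\ with law $Q_\Theta$ given $\Theta$. Write $S^n=S_{1:n}$. The information gained from one more sample is non-increasing, since exchangeability and conditional independence give
\begin{equation}\label{eq:mono}
I(\Theta;S_{n+2}|S^{n+1})\le I(\Theta,S_{n+1};S_{n+2}|S^n)=I(\Theta;S_{n+1}|S^n).
\end{equation}
Let $h^2(\theta,\theta')=\int(\sqrt{dQ_\theta}-\sqrt{dQ_{\theta'}})^2\in[0,2]$ be the squared Hellinger distance.

\begin{definition}
The \textbf{local covering number} $\Nc(r,\eps)$ of the family $\{Q_\theta\}$ is the least $J$ such that every ball $\{\theta:h(\theta,\theta_0)\le r\}$ can be covered by $J$ measurable sets, in each of which all pairs satisfy $\KL(Q_\theta\|Q_{\theta'})\le\eps^2$.
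\end{definition}

\subsection{Bayesian Meta-Learning}

Draw $U$ from a \textbf{hyperprior} $P_U$ on $\R^d$. Given $U$, draw $W_1,\dots,W_N,W$ independently from the \textbf{prior} $P_{W|U}$. Each parameter generates i.i.d.\ samples through the \textbf{likelihood} $P_{Z|W}$. Task $i$ supplies a set $\Zb_i$ of $m$ samples. The meta-test task, whose parameter is $W$, supplies a training set $\Zb=Z^m$ and a test sample $Z_{m+1}=(X,Y)$. We also write $\Zb_{N+1}=\Zb$.

\begin{definition}[\cite{JPS}]
The \textbf{MEMR} under the log-loss is the Bayes risk of predicting $Y$ from $(X,\Zb,\mset)$ in excess of the Bayes risk of predicting it from $(X,W,U)$. It is given by
\[
\MEMR=I(Y;W|X,\Zb,\mset).
\]
\end{definition}

\begin{definition}
The \textbf{hyperparameter-level} and \textbf{per-task information gains} are
\[
\Delta_N=I(U;\Zb|\mset),\qquad \Gamma_k=I(W;Z_{k+1}|Z^k,U).
\]
\end{definition}

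When the inputs are independent of $W$, the gain $\Gamma_k$ is the MER of an oracle that knows the true prior and has $k$ samples. By the chain rule, $I(W;\Zb|U)=\sum_{k<m}\Gamma_k$.

\section{Information-Theoretic Analysis of the MEMR}

We first derive the upper bound and then show that it is attained. We finally consider what changes when the likelihood is held fixed.

\subsection{Upper Bounds on the MEMR}

\paragraph{Reduction to local covering numbers.} The first two lemmas need no assumptions. The case $k=0$ of the first one is an intermediate step in the proof of \eqref{eq:JPS} in \cite{JPS}, where it is followed by $\Delta_N\le I(U;\mset)/N$.

\begin{lemma}\label{lem:split}
For all $0\le k<m$,
\[
\MEMR\le\frac{\Delta_N}{m-k}+\frac1{m-k}\sum_{j=k}^{m-1}\Gamma_j\le\frac{\Delta_N}{m-k}+\Gamma_k .
\]
\end{lemma}

\begin{lemma}\label{lem:local}
In the model of Section~\ref{sec:conv}, for every prior $\pi$ and all $1\le n<n'$,
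\[
I(\Theta;S_{n+1:n'}|S^n)\le 1+\log\sum_{j\ge1}e^{-(j-1)/2}\,\Nc\bigl(\sqrt{j/n},\,1/\sqrt{n'}\bigr).
\]
\end{lemma}

\paragraph{Analytic priors.} Let $\Cc=[-1,1]^d$ and $\mathbb D=\{\xi\in\mathbb C^d:\|\xi\|_\infty<2\}$.

\begin{definition}
A family of distributions $\{P_\xi:\xi\in\Cc\}$ is an \textbf{analytic patch} if $P_\xi(dw)=e^{\ell(\xi,w)}P_0(dw)$, where the real function $\ell(\cdot,w)$ extends holomorphically to $\mathbb D$ for each $w$, and
\[
\sup_{\xi\in\mathbb D}|\ell(\xi,w)|\le\bar\ell(w),\qquad \E_{P_0}\bigl[e^{4\bar\ell(W)}\bigr]\le2
\]
for some measurable $\bar\ell$.
\end{definition}

\begin{assumption}\label{ass}
There are a discrete function $V$ of $U$, centers $u_v$ and radii $r_v>0$ such that $U\in u_V+r_V\Cc$ almost surely, and $\{P_{W|U=u_v+r_v\xi}:\xi\in\Cc\}$ is an analytic patch for each $v$.
\end{assumption}

The numerical constants only set the size of the patches. Suppose that the log-likelihood ratio with respect to $P_{W|U=u_0}$ extends holomorphically to a neighborhood of $u_0$, with an envelope that has some exponential moment. By the Schwarz lemma and dominated convergence, a small enough cube around $u_0$ is then a patch. This covers exponential families at interior natural parameters, as well as logistic and Student location families. If $U$ lies in a compact set of such points, finitely many patches suffice. The hyperprior need not have a density, and nothing is assumed about the likelihood.

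The key step is that an analytic patch has small local covering numbers after it has passed through any channel.

\begin{proposition}\label{prop:cover}
Let $Q_\xi$ be the output law of an arbitrary Markov kernel whose input law $P_\xi$ ranges over an analytic patch. For $\eps\in(0,1]$, $\rho\ge1$ and $t=\log(8/\eps^2)$, the family $\{Q_\xi:\xi\in\Cc\}$ satisfies
\[
\Nc(\rho\eps,\eps)\le\bigl(C d^4\rho^3\,t\log^2(2t)\bigr)^d .
\]
\end{proposition}

\paragraph{Dependence of the MEMR on $N$ and $m$.} Put $\lambda_n=\log\max\{e^2,\log n\}$, so that $\lambda_n=\log\log n$ for large $n$. The following is our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let
\[
B_N=d\lambda_N+Cd\log(d\lambda_N)+2H(V).
\]
For every likelihood and all $N,m\ge1$, we have $\Delta_N\le B_N/N$. Consequently,
\begin{align}
\MEMR&\le\frac{B_N}{Nm}+\frac{I(W;\Zb|U)}{m},\label{eq:main1}\\
\MEMR&\le\frac{B_N}{N(m-k)}+\Gamma_k\qquad(0\le k<m).\label{eq:main2}
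\end{align}
Suppose also that $W\in\R^{d'}$ and that Assumption~\ref{ass} holds for $(W,Z)$ in place of $(U,W)$, with patch index $V'$. Then for all $k\ge1$,
\begin{equation}\label{eq:main3}
\Gamma_k\le\frac{d'\lambda_k+Cd'\log(d'\lambda_k)+2H(V'|U)}{k}.
\end{equation}
\end{theorem}

If $H(V)<\infty$, then $B_N=(1+o(1))\,d\log\log N$, and \eqref{eq:main1} gives \eqref{eq:intro}. For fixed dimensions and finite entropies, \eqref{eq:main2} and \eqref{eq:main3} with $k=\lfloor m/2\rfloor$ give
\[
\MEMR=O\Bigl(\frac{\log\log N}{Nm}+\frac{\log\log m}{m}\Bigr).
\]
We have not optimized $C$. For small $N$, Lemma~\ref{lem:split} allows $B_N$ to be replaced by $\min\{B_N,I(U;\mset)\}$, and in that form \eqref{eq:main1} is never worse than \eqref{eq:JPS}.

The free index $k$ also lets the meta-learner inherit the leading constant of the oracle. If $\Gamma_k\le c_0/(k+1)$ for all $k$, with $c_0>0$, then taking $k=\lfloor m\sqrt{c_0}/(\sqrt{c_0}+\sqrt{B_N/N})\rfloor$ in \eqref{eq:main2} yields
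\begin{equation}\label{eq:oracle}
\MEMR\le\frac{\bigl(\sqrt{c_0}+\sqrt{B_N/N}\bigr)^2}{m}.
\end{equation}

\subsection{Optimality of the Iterated Logarithm}

For a given hyperprior and prior, the smallest hyperparameter term that is valid in \eqref{eq:JPS} for all likelihoods is
\[
\Gap(N,m)=\sup_{P_{Z|W}}\Bigl\{\MEMR-\frac{I(W;\Zb|U)}{m}\Bigr\}.
\]
The supremum is over all sample spaces and likelihoods with $I(W;\Zb|U)<\infty$.

\begin{theorem}\label{thm:lower}
Let $P_U$ have a Lebesgue density on $\R^d$, and let $W=U+\Xi$ with $\Xi$ independent of $U$.
\begin{enumerate}
\item[(i)] For every law of $\Xi$,
\[
\liminf_{N\to\infty}\ \inf_{m\ge1}\ \frac{Nm\,\Gap(N,m)}{\log\log N}\ge d .
\]
\item[(ii)] If $\Xi$ has i.i.d.\ centered Laplace coordinates, then
\[
\liminf_{N\to\infty}\ \inf_{m\ge1}\ \frac{Nm\,\Gap(N,m)}{\log N}\ge\frac1{17}.
\]
\end{enumerate}
Both bounds are achieved by likelihoods with binary labels and finitely many inputs, the inputs being independent of $W$.
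\end{theorem}

The proof bounds $\MEMR-\Gamma_0$ from below. The conclusions therefore hold also for $\MEMR-\Gamma_m$, the excess loss of the meta-learner over the oracle with the same $m$ samples. Theorems~\ref{thm:main} and~\ref{thm:lower} together give the exact answer.

\begin{corollary}\label{cor}
Let $P_U$ have a density, and let $P_{W|U}$ be a location family that satisfies Assumption~\ref{ass} with $H(V)<\infty$. Then, as $N\to\infty$ and uniformly in $m\ge1$,
\[
\Gap(N,m)=(1+o(1))\,\frac{d\log\log N}{Nm}.
\]
\end{corollary}

The rate has a simple explanation. At the precision that $N$ tasks can resolve, an analytic prior makes the law of the data a polynomial in $U$ of degree about $\log N$. Such a polynomial can act as an orthogonal code with about $(\log N)^d$ codewords, and no more. A learner facing this code can collect almost $d\log\log N$ nats about $U$ before its predictions begin to improve.

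\subsection{Impact of Fixing the Likelihood}

The hard likelihoods in Theorem~\ref{thm:lower} depend on $N$. For analytic priors on a compact set, this dependence is necessary.

\begin{theorem}\label{thm:fixed}
Suppose that Assumption~\ref{ass} holds with finitely many patches. For every likelihood and every $m$ there is $c<\infty$ such that $\Delta_N\le c/N$ for all $N\ge1$ and all hyperpriors supported on these patches. Likewise, if the assumption holds for $(W,Z)$ with finitely many patches, there is $c'<\infty$ such that $\Gamma_k\le c'/k$ for all $k\ge1$ and all priors supported on those patches.
\end{theorem}

No identifiability or nonsingularity is required. The constants come from a Noetherian argument and are not explicit, and $c$ may depend on $m$.

\section{Examples}

\textbf{Gaussian priors.} Let $P_{W|U}$ be Gaussian with mean $U$ and covariance $\sigma^2I_d$, and let each coordinate of $U$ have variance at most $\tau^2$. On a cube with center $u_v$ and radius $\delta\sigma$, put $G=(w-u_v)/\sigma$. Then
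\[
\ell(\xi,w)=\delta\sum_i\xi_iG_i-\frac{\delta^2}{2}\sum_i\xi_i^2,\qquad \bar\ell(w)=2\delta\|G\|_1+2d\delta^2 .
\]
Gaussian concentration gives $\E e^{s|G_1|}\le e^{s+s^2/2}$ for $s\ge0$. Hence $\log\E e^{4\bar\ell}\le8d\delta+40d\delta^2$, which is less than $\log2$ for $\delta=1/(16d)$. Let $V\in\mathbb Z^d$ index the cell containing $U$ in a grid of such cubes. The standard bound $H(V_i)\le\frac12\log(2\pi e(\operatorname{Var}V_i+\frac1{12}))$ gives $H(V)\le d\log(C(1+d\tau/\sigma))$. Thus, for every likelihood,
\begin{equation}\label{eq:gauss}
\MEMR\le\frac{d\lambda_N+Cd\log\bigl(d\lambda_N(1+\tau/\sigma)\bigr)}{Nm}+\frac{I(W;\Zb|U)}m .
\end{equation}
By comparison, \eqref{eq:JPS} and data processing give the numerator $\frac d2\log(1+N\tau^2/\sigma^2)$. Corollary~\ref{cor} applies whenever $U$ also has a density, and in particular when it is Gaussian.

\medskip\noindent
\textbf{Bayesian neural networks.} The main experiment of \cite{JPS} places this Gaussian hierarchy on the weights of a ReLU network. The rescaling symmetry of ReLU units makes the weights unidentifiable, and the supports are not compact, so the regularity conditions of \cite[Lemma~4.3]{JPS} fail. The bound \eqref{eq:gauss} holds as stated, for any architecture, input law and observation noise.

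\medskip\noindent
\textbf{Sinusoidal regression.} The other experiment of \cite{JPS} uses the same hierarchy with $d=1$, and $Y$ equal to $W\sin X$ plus standard Gaussian noise. Put $x=\sin^2X_{k+1}$ and $y=\sigma^{-2}+\sum_{i\le k}\sin^2X_i$. Since $x/y\le\sigma^2$ and the inputs are exchangeable,
\[
\Gamma_k=\frac12\,\E\log\Bigl(1+\frac xy\Bigr)\le\frac{1+\sigma^2}{2}\,\E\frac{x}{x+y}\le\frac{1+\sigma^2}{2(k+1)} .
\]
So \eqref{eq:oracle} holds with $c_0=(1+\sigma^2)/2$. It decays as $1/m$, while the right side of \eqref{eq:JPS} decays as $\log m/m$.

\section{Conclusion}

For analytic priors, the total information $I(U;\mset)$ in the bound of \cite{JPS} can be replaced by $(1+o(1))\,d\log\log N$, whatever the likelihood. For analytic location priors, this is exact in the worst case. We have not determined the second-order term of $\Gap(N,m)$, or its behavior when $d$ grows with $N$. As in \cite{JPS}, the analysis assumes a well-specified model and exact inference.

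\appendix

\section{Proof of Lemma~\ref{lem:split}}

By the chain rule, $\MEMR\le I(W;Z_{m+1}|Z^m,\mset)$. Applying \eqref{eq:mono} conditionally on $\mset$ gives
\[
(m-k)\,\MEMR\le I(W;Z_{k+1:m}|Z^k,\mset).
\]
Given $W$, the meta-test samples are independent of $(U,\mset)$. Given $U$, the meta-test task is independent of $\mset$. The right side therefore equals
\[
I(U,W;Z_{k+1:m}|Z^k,\mset)=I(U;Z_{k+1:m}|Z^k,\mset)+I(W;Z_{k+1:m}|Z^k,U).
\]
By the chain rule, the first term is at most $\Delta_N$ and the second equals $\sum_{j=k}^{m-1}\Gamma_j$. Finally, $\Gamma_j$ is non-increasing by \eqref{eq:mono} applied conditionally on $U$. \qed

\section{Proof of Lemma~\ref{lem:local}}

We may assume that the series is finite. Its term $j=2n$ covers the whole family by finitely many sets of finite KL diameter. So the family is dominated, with jointly measurable densities $q_\theta$, and $I_n:=I(\Theta;S^n)$ and $I_{n'}$ are finite. The quantity to be bounded is $I_{n'}-I_n$. We first recall two bounds from \cite{HO}, with their proofs.

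Let $A_\theta=\{\theta':\KL(Q_\theta\|Q_{\theta'})\le1/n'\}$. Restricting the mixture $\int Q_{\theta'}^{\otimes n'}\pi(d\theta')$ to $A_\Theta$ and using the convexity of the KL divergence gives
\[
I_{n'}\le 1+\E\log\frac1{\pi(A_\Theta)} .
\]
Next, apply the Donsker--Varadhan inequality to the posterior and the prior, with test function $\theta\mapsto\frac12\log q_\theta(S^n)$. Then apply Jensen's inequality given $\Theta$. This gives
\[
I_n\ge-\E\log\int\sqrt{\frac{q_{\theta'}(S^n)}{q_\Theta(S^n)}}\,\pi(d\theta')
\ge-\E\log\int\Bigl(1-\frac{h^2(\Theta,\theta')}2\Bigr)^n\pi(d\theta').
\]
Subtracting, and using Jensen's inequality once more,
\[
I_{n'}-I_n\le1+\log\int\E\biggl[\frac{e^{-nh^2(\Theta,\theta')/2}}{\pi(A_\Theta)}\biggr]\pi(d\theta').
\]
A set $A$ of KL diameter at most $1/n'$ is contained in $A_\theta$ for each $\theta\in A$. Hence $\E[\mathbf 1_A(\Theta)/\pi(A_\Theta)]\le1$. Summing over a cover, we obtain for every $\theta'$
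\[
\E\biggl[\frac{\mathbf 1\{nh^2(\Theta,\theta')\le j\}}{\pi(A_\Theta)}\biggr]\le\Nc\bigl(\sqrt{j/n},1/\sqrt{n'}\bigr).
\]
The lemma follows because $e^{-x/2}\le\sum_{j\ge1}e^{-(j-1)/2}\mathbf 1\{x\le j\}$ for $x\ge0$. \qed

\section{Proof of Proposition~\ref{prop:cover}}

We approximate the square-root densities on a Hellinger ball by a polynomial map and count separated points in its image. The sharp constant in Theorem~\ref{thm:main} requires degree $t^{1+o(1)}$. To reach it, we write $\sqrt F-\sqrt{F'}=(F-F')/(\sqrt F+\sqrt{F'})$. The numerator is analytic on a fixed polydisc and can be approximated very accurately. The denominator is needed only up to a small \emph{relative} error.

\subsection{Two Lemmas on Polynomials}

\begin{lemma}\label{lem:rel}
Let $\kappa\ge1$ and $\eta\in(0,1]$. Let $A:\Cc\to(0,\infty)$ be such that $\log A$ is $\kappa$-Lipschitz for $\|\cdot\|_\infty$. There is a polynomial $\tilde A$ of total degree at most $Cd^2(\kappa/\eta)\log(2d\kappa/\eta)$ with $|\tilde A/A-1|\le\eta$ on $\Cc$. It is obtained from $A$ by an integral operator that depends only on $d,\kappa,\eta$.
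\end{lemma}

\begin{proof}
Let $s=2^p$ be the smallest power of two with $s\ge1600d\kappa/\eta$. Define
\[
\mathsf D_n(\theta)=\frac{\sin(n\theta/2)}{n\sin(\theta/2)},\qquad K(\theta)=\prod_{j=0}^p\mathsf D_{s/2^j}(\theta)^{2^{j+1}} .
\]
Each $\mathsf D_n^2$ is an even trigonometric polynomial of degree $n-1$. So $K$ is a non-negative even trigonometric polynomial of degree at most $s(p+1)$.

On $[-\pi,\pi]$ we have $|\mathsf D_n(\theta)|\le\min\{1,\pi/(n|\theta|)\}$. If $2\pi/s\le|\theta|\le\pi$, take the largest $j$ with $2\pi2^j/s\le|\theta|$. The $j$th factor of $K$ is at most $4^{-2^j}\le4^{-s|\theta|/(4\pi)}\le e^{-s|\theta|/10}$. If $|\theta|<2\pi/s$, then $K\le1\le2e^{-s|\theta|/10}$.

Also, $\mathsf D_n$ is an average of cosines with frequencies at most $n/2$, so $\mathsf D_n(\theta)\ge1-n^2\theta^2/8$. For $|\theta|\le1/s$ this gives $K(\theta)\ge1-s^2\theta^2/2\ge1/2$. Hence $\int_{-\pi}^\pi K\ge1/s$, and the probability density on $[-\pi,\pi]$ proportional to $K$ is at most $2se^{-s|\theta|/10}$.

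Let $\zeta_1,\dots,\zeta_d$ be i.i.d.\ with this density, and set
\[
\tilde A(\cos\theta_1,\dots,\cos\theta_d)=\E\,A\bigl(\cos(\theta_1+\zeta_1),\dots,\cos(\theta_d+\zeta_d)\bigr).
\]
In each $\theta_i$, the right side is an even trigonometric polynomial of degree at most $s(p+1)$. It therefore defines an algebraic polynomial $\tilde A$ of total degree at most $ds(p+1)$. Since $s\ge20\kappa$,
\[
\E e^{\kappa|\zeta_1|}-1\le\int_\R2se^{-s|\theta|/10}(e^{\kappa|\theta|}-1)\,d\theta=\frac{40\kappa}{s/10-\kappa}\le\frac{800\kappa}{s}\le\frac{\eta}{2d}.
\]
Thus $|\tilde A/A-1|\le\E e^{\kappa\|\zeta\|_1}-1\le e^{\eta/2}-1\le\eta$.
\end{proof}

The next lemma uses Warren's bound \cite{War}: the complement in $\R^d$ of the zero set of a real polynomial of degree at most $D$, where $D\ge1$, has at most $6(2D)^d$ connected components.

\begin{lemma}\label{lem:pack}
Let $\Phi$ be a polynomial map from $\R^d$ to a real Hilbert space, of degree at most $D$ for an integer $D\ge1$, and let $R\ge1$. Let $\xi_1,\dots,\xi_J\in\Cc$ satisfy $\|\Phi(\xi_i)\|\le R$. Suppose that for all $i\ne j$, either $\|\Phi(\xi_i)-\Phi(\xi_j)\|\ge1$ or $\|\xi_i-\xi_j\|_\infty>1/D$. Then
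\[
J^{1/d}\le CdRD\log(2dRD).
\]
\end{lemma}

\begin{proof}
Assume $J\ge2$. Let $G$ be a standard Gaussian vector in the finite-dimensional span of the coefficients of $\Phi$, and let $\beta$ be independent and uniform on $[-10R,10R]$. Almost surely, the polynomial $\langle G,\Phi(\cdot)\rangle-\beta$ vanishes at none of the points.

Consider a pair with $\|\Phi(\xi_i)-\Phi(\xi_j)\|\ge1$. The two values of $\langle G,\Phi\rangle$ differ by at least $1/2$ with probability at least $0.6$. Each lies outside $[-10R,10R]$ with probability at most $0.01$. So the polynomial has opposite signs at $\xi_i$ and $\xi_j$ with probability at least $1/(80R)$. By a union bound, there exist $s=\lceil160R\log J\rceil$ such polynomials that together separate all these pairs.

The remaining pairs are separated by a generically shifted grid of mesh $1/D$. This grid has $2dD$ hyperplanes meeting $\Cc$, and they avoid all the points. Multiply the $s$ polynomials and the $2dD$ affine functions defining the hyperplanes. The product has degree at most $(s+2d)D$, and the points lie in distinct components of the complement of its zero set. By Warren's bound, $x=J^{1/d}$ satisfies
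\[
x\le12(s+2d)D\le a(1+\log x),\qquad a=2000\,dRD .
\]
Since $1+\log x\le x/(2a)+\log(2a)$, we conclude that $x\le2a\log(2a)$.
\end{proof}

\subsection{Covering a Hellinger Ball}

\textbf{Step 1: likelihood ratios after the channel.} Let $\E_0[\,\cdot\,|z]$ denote expectation under a regular conditional law of the input $W\sim P_0$ given the output $z$. Define
\[
F_\xi(z)=\E_0\bigl[e^{\ell(\xi,W)}\big|z\bigr],\qquad M(z)=\E_0\bigl[e^{2\bar\ell(W)}\big|z\bigr]^{1/2}\ge1 .
\]
Then $F_\xi=dQ_\xi/dQ_0$ for $\xi\in\Cc$, and $\int M^4dQ_0\le2$. We discard the null set on which $M=\infty$. By dominated convergence and Jensen's inequality, $\xi\mapsto F_\xi(z)$ is holomorphic on $\mathbb D$, and
\begin{equation}\label{eq:F}
|F_\xi|\le M\quad(\xi\in\mathbb D),\qquad F_\xi\ge1/M\quad(\xi\in\Cc).
\end{equation}
For $\xi\in\Cc$ and a real direction $v$ with $\|v\|_\infty\le1$, Cauchy's estimate gives $|\partial_v\ell(\xi,w)|\le\bar\ell(w)$. Jensen's inequality under the tilted conditional law then gives
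\begin{equation}\label{eq:lip}
|\partial_v\log F_\xi|\le\frac{\E_0[e^{\ell}\,\bar\ell\,|z]}{F_\xi}\le\log\frac{\E_0[e^{\ell+\bar\ell}|z]}{F_\xi}\le3\log M .
\end{equation}

\textbf{Step 2: comparison of KL and Hellinger.} Let $\mathcal G=\{M\le e^t\}$, and let $\Hc=L^2(\mathcal G,Q_0)$. Take $\xi,\xi'\in\Cc$ with $\|\xi-\xi'\|_\infty\le1/(3t)$. On $\mathcal G$, \eqref{eq:lip} gives $F_\xi/F_{\xi'}\le e$, so
\[
(F_\xi-F_{\xi'})^2/F_{\xi'}\le(1+\sqrt e)^2\bigl(\sqrt{F_\xi}-\sqrt{F_{\xi'}}\bigr)^2 .
\]
Outside $\mathcal G$ the left side is at most $M^3$, and $\int_{\mathcal G^c}M^3dQ_0\le2e^{-t}=\eps^2/4$. The KL divergence is at most the $\chi^2$ divergence, so
\begin{equation}\label{eq:KLH}
\KL(Q_\xi\|Q_{\xi'})\le8\bigl\|\sqrt{F_\xi}-\sqrt{F_{\xi'}}\bigr\|_\Hc^2+\eps^2/4 .
\end{equation}

\textbf{Step 3: polynomial approximation.} Fix $\xi_0\in\Cc$ and let $\Bc=\{\xi\in\Cc:h(\xi,\xi_0)\le\rho\eps\}$. On $\mathcal G$, write
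\[
\Psi(\xi)=\sqrt{F_\xi}-\sqrt{F_{\xi_0}}=(F_\xi-F_{\xi_0})A_\xi,\qquad A_\xi=\frac1{\sqrt{F_\xi}+\sqrt{F_{\xi_0}}} .
\]
We have $\|\Psi(\xi)\|_\Hc\le\rho\eps$ on $\Bc$. By \eqref{eq:F} and \eqref{eq:lip}, $A_\xi\le e^{t/2}/2$ and $\log A_\xi$ is $(3t/2)$-Lipschitz in $\xi$. For each $z\in\mathcal G$, apply Lemma~\ref{lem:rel} with $\eta=1/(64\rho)$ to obtain $\tilde A_\xi$. It satisfies $0\le\tilde A_\xi\le e^{t/2}$ on $\Cc$.

Let $\tilde F_\xi$ be the Taylor polynomial of $F_\xi$ at $0$ of total degree $D_1=\lceil3t+6\rceil$. For $\xi\in\Cc$, Cauchy's estimate for $\zeta\mapsto F_{\zeta\xi}$ on $|\zeta|<2$ bounds the homogeneous part of degree $j$ by $e^t2^{-j}$. Thus $|\tilde F_\xi-F_\xi|\le e^t2^{-D_1}\le e^{-t}/64$.

Define $\Phi(\xi)=(\tilde F_\xi-F_{\xi_0})\tilde A_\xi$. Its coefficients are bounded measurable functions on $\mathcal G$, so it is a polynomial map into $\Hc$. Its degree is at most an integer $D$ with
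\[
6t\le D\le Cd^2\rho\,t\log(2d\rho t).
\]
Pointwise, $|\Phi-\Psi|\le\eta|\Psi|+e^{-t/2}/64$. Since $e^{-t/2}\le\eps$, it follows that
\begin{equation}\label{eq:approx}
\|\Phi(\xi)-\Psi(\xi)\|_\Hc\le\eps/32\qquad(\xi\in\Bc).
\end{equation}

\textbf{Step 4: counting.} Call $\xi$ and $\xi'$ \emph{close} if $\|\Psi(\xi)-\Psi(\xi')\|_\Hc\le\eps/8$ and $\|\xi-\xi'\|_\infty\le1/(6t)$. Let $\xi_1,\dots,\xi_J\in\Bc$ be points no two of which are close. By \eqref{eq:approx}, Lemma~\ref{lem:pack} applies to $16\Phi/\eps$ with $R=32\rho$. Hence
\[
J^{1/d}\le Cd^3\rho^2\,t\log^2(2d\rho t)\le Cd^4\rho^3\,t\log^2(2t).
\]
Take a maximal such collection. The sets $\{\xi:\xi\text{ is close to }\xi_i\}$ are closed and cover $\Bc$. By \eqref{eq:KLH}, each has KL diameter at most $8(\eps/4)^2+\eps^2/4\le\eps^2$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Given $U$, the sets $\Zb_1,\dots,\Zb_{N+1}$ are i.i.d. For $1\le n\le N$, \eqref{eq:mono} and the chain rule give
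\begin{equation}\label{eq:block}
(N+1-n)\Delta_N\le I(U;\Zb_{n+1:N+1}|\Zb_{1:n})\le H(V)+I(U;\Zb_{n+1:N+1}|\Zb_{1:n},V).
\end{equation}
Given $V=v$, the laws of a task's data are obtained by passing an analytic patch through the kernel $P_{Z|W}^{\otimes m}$. We may therefore apply Lemma~\ref{lem:local}, with $n'=N+1$, and Proposition~\ref{prop:cover}.

Write $\lambda=\lambda_N\ge2$ and choose $n=\lceil N/\lambda\rceil$. The $j$th covering number in Lemma~\ref{lem:local} has $\eps^2=1/(N+1)$ and $\rho^2=j(N+1)/n\in[1,2j\lambda]$. Moreover, $t=\log(8(N+1))\le2e^\lambda$ and $\log(2t)\le2\lambda$. This covering number is therefore at most
\[
e^{d\lambda}\bigl(Cd^4\lambda^{7/2}j^{3/2}\bigr)^d .
\]
Since $\sum_{j\ge1}e^{-(j-1)/2}j^{3d/2}\le(Cd)^{3d/2}$, the last term in \eqref{eq:block} is at most $d\lambda+Cd\log(d\lambda)$.

Finally, $N+1-n\ge N(1-1/\lambda)$ and $(1-1/\lambda)^{-1}\le1+2/\lambda\le2$. Hence
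\[
N\Delta_N\le d\lambda+2d+2Cd\log(d\lambda)+2H(V),
\]
which is at most $B_N$ after enlarging $C$. The bounds \eqref{eq:main1} and \eqref{eq:main2} follow from Lemma~\ref{lem:split}.

For \eqref{eq:main3}, condition on $U=u$ and repeat the argument with parameter $W$, observations $Z_1,Z_2,\dots$ and the identity kernel. Then average over $u$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Fix $\gamma\in(0,1)$, and let $\varphi$ be the characteristic function of $\Xi$. Choose $R\ge1$ and a measurable set $\Bc\subset[-R,R]^d$ such that $P_U(\Bc)\ge1-\gamma$, the density of $U$ is bounded on $\Bc$, and $|\varphi(\omega)|\ge1/2$ for $\|\omega\|_\infty\le1/R$. In this appendix, asymptotic notation refers to $N\to\infty$. Implied constants may depend on $d,\gamma,R,\Bc$ and the laws of $U$ and $\Xi$, but not on $m$ or on $u\in\Bc$.

\medskip\noindent
\textbf{Step 1: features that survive the prior noise.} We construct an integer $L=L_N\to\infty$ with $L\le N$, a map $\vartheta:[-R,R]\to[\pi/3,2\pi/3]$ with $|\vartheta(s)-\vartheta(s')|\ge|s-s'|/(4R)$, and real functions $g_x$ on $\R^d$ indexed by $x\in\{1,\dots,L\}^d$. For large $N$ they will satisfy
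\begin{equation}\label{eq:features}
|g_x|\le N^{1/8},\qquad \E\,g_x(u+\Xi)=f_x(u):=\prod_{i=1}^d\sqrt2\cos\bigl(x_i\vartheta(u_i)\bigr)\quad(u\in\Bc).
\end{equation}

For part (i), take
\[
L=\Bigl\lfloor\frac{\log N}{(\log\log N)^2}\Bigr\rfloor,\qquad \psi(s)=\frac L2\sin\frac{s}{LR},\qquad\vartheta=\arccos\psi .
\]
On $[-R,R]$ we have $|\psi|\le1/2$ and $\psi'\ge1/(4R)$, so $\vartheta$ has the required properties. On $\Bc$, $f_x(u)=\prod_i\sqrt2\,T_{x_i}(\psi(u_i))$, where $T_j$ is the Chebyshev polynomial of degree $j$. By the three-term recurrence, the absolute values of the coefficients of $T_j$ sum to at most $3^j$. For $L\ge2$, this product is therefore a finite sum $\sum_\omega c_\omega e^{\mathrm i\omega\cdot u}$ with
\[
\|\omega\|_\infty\le1/R,\qquad c_{-\omega}=\overline{c_\omega},\qquad \sum_\omega|c_\omega|\le\bigl(\sqrt2\,(3L/2)^L\bigr)^d=N^{o(1)} .
\]
The real function $g_x(w)=\sum_\omega c_\omega e^{\mathrm i\omega\cdot w}/\varphi(\omega)$ satisfies \eqref{eq:features}. Here $d\log L\sim d\log\log N$.

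For part (ii), $\varphi(\omega)=\prod_i(1+\sigma^2\omega_i^2)^{-1}$ for some $\sigma>0$. Take $L=\lfloor N^{1/(17d)}\rfloor$, $\vartheta(s)=\pi/2+s/(2R)$, and
\[
g_x(w)=\prod_{i=1}^d\sqrt2\Bigl(1+\frac{\sigma^2x_i^2}{4R^2}\Bigr)\cos\Bigl(x_i\Bigl(\frac\pi2+\frac{w_i}{2R}\Bigr)\Bigr).
\]
Then $|g_x|=O(N^{2/17})$, so \eqref{eq:features} holds for large $N$. Here $d\log L\sim(\log N)/17$.

Let $X$ be uniform on $\{1,\dots,L\}^d$. With $\theta_i=\vartheta(u_i)$ and $\theta_i'=\vartheta(u_i')$, define
\[
\Kc(u,u')=\E f_X(u)f_X(u')=\prod_{i=1}^d\frac1L\sum_{j=1}^L\bigl[\cos j(\theta_i-\theta_i')+\cos j(\theta_i+\theta_i')\bigr].
\]
We have $|\sum_{j=1}^L\cos jy|\le1/|\sin(y/2)|$ and $\theta_i+\theta_i'\in[2\pi/3,4\pi/3]$. Therefore, on $\Bc$,
\begin{equation}\label{eq:kernel}
\Kc(u,u)=1+O(1/L),\qquad|\Kc|\le2^d,\qquad|\Kc(u,u')|=O\Bigl(\frac1{L\|u-u'\|_\infty}\Bigr).
\end{equation}

\medskip\noindent
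\textbf{Step 2: the likelihood.} Let $X$ be uniform as above and independent of $W$. Let $Y\in\{-1,1\}$ have conditional mean
\[
\E[Y|X,W]=b\,g_X(W),\qquad b^2=\frac{2(1-\gamma)\,d\log L}{Nm}.
\]
Put $a=bN^{1/8}$ and $\alpha=ma^2=O(N^{-3/4}\log N)$. For large $N$ we have $\alpha\le1/4$. Then $|bg_x|\le a\le1/2$, and the likelihood is well defined.

Since $I(W;\Zb|U)/m\le\Gamma_0=H(Y|X,U)-H(Y|X,W)$, we have
\begin{align}
\Gap(N,m)\ge\MEMR-\Gamma_0&=H(Y|X,\Zb,\mset)-H(Y|X,U)\notag\\
&=I(U;Y|X,\mset)-I(Y;\Zb|X,\mset).\label{eq:gap}
\end{align}

We first show that the last term is negligible. The $\chi^2$ divergence between laws on $\{-1,1\}$ with means $\mu$ and $\bar\mu$ is $(\mu-\bar\mu)^2/(1-\bar\mu^2)$. The means of $Y$ given $(X,\Zb,\mset)$ and given $(X,\mset)$ differ by at most $a\|P_{W|\Zb,\mset}-P_{W|\mset}\|_1$. Pinsker's inequality therefore gives $I(Y;\Zb|X,\mset)\le\frac83a^2I(W;\Zb|\mset)$.

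Let $P_*$ be the law of $m$ samples whose inputs and labels are all independent and uniform. Then $I(W;\Zb|\mset)\le\sup_w\KL(P_{\Zb|W=w}\|P_*)\le ma^2$. Hence
\begin{equation}\label{eq:small}
I(Y;\Zb|X,\mset)\le3\alpha^2/m=o\bigl(1/(Nm)\bigr).
\end{equation}

\medskip\noindent
\textbf{Step 3: a moment of the likelihood ratio.} For $u\in\Bc$, let
\[
\Lambda_u=\frac{dP_{\Zb|U=u}}{dP_*}=\E\Bigl[\prod_{i=1}^m\bigl(1+b\,y_i\,g_{x^{(i)}}(W)\bigr)\Big|U=u\Bigr],
\]
where $(x^{(i)},y_i)$ is the $i$th sample. Write $\E_*$ for expectation under $P_*$, so that $\E_*\Lambda_u=1$.

Let $W,W'$ be independent with law $P_{W|U=u}$, and put $\nu=b^2\E_X[g_X(W)g_X(W')]$. Then $\E_*\Lambda_u^2=\E(1+\nu)^m$ and $\E\nu=b^2\Kc(u,u)$. Since $|m\nu|\le\alpha\le1$, we have $(1+\nu)^m\le e^{m\nu}\le1+m\nu+\alpha^2$. By \eqref{eq:kernel},
\[
\E_*(\Lambda_u-1)^2\le mb^2\Kc(u,u)+\alpha^2=\frac{2(1-\gamma)d\log L+o(1)}{N}.
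\]

For fixed inputs and fixed $w$, the product in $\Lambda_u$ has the form $\Pi=\prod_i(1+a_iy_i)$ with $|a_i|\le a$. Averaging over uniform signs gives $\E\Pi^j=1+\binom j2\sum_ia_i^2+O(\alpha^2)$ for $j\le4$. In the binomial expansion of $\E(\Pi-1)^4$, the constant terms cancel and so do the terms in $\sum_ia_i^2$. Thus $\E(\Pi-1)^4=O(\alpha^2)$. By Jensen's inequality, $\E_*(\Lambda_u-1)^4=O(\alpha^2)$, and so
\[
\E_*|\Lambda_u-1|^3=O(\alpha^{3/2})=o(1/N).
\]

For $y\ge-1$ we have
\[
(1+y)^{1+\gamma}\le1+(1+\gamma)y+\tfrac12\gamma(1+\gamma)y^2+|y|^3 .
\]
For $y\ge0$ this holds because the third derivative of the left side is negative. For $y\in[-1,0]$ it follows from the binomial series and $\sum_{j\ge2}|\binom{1+\gamma}{j}|=\gamma$. Taking $y=\Lambda_u-1$, we obtain, uniformly in $u\in\Bc$,
\begin{equation}\label{eq:renyi}
\bigl(\E_*\Lambda_u^{1+\gamma}\bigr)^N\le(1+o(1))\,L^{d\gamma(1-\gamma^2)} .
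\end{equation}

\medskip\noindent
\textbf{Step 4: the posterior does not locate $U$.} Let $\mathbb P_\Bc$ and $\E_\Bc$ refer to the model conditioned on $U\in\Bc$. In this model, draw $U'$ from the posterior of $U$ given $\mset$, conditionally independently of $U$. Let
\[
\mathcal E=\{\|U-U'\|_\infty\le(\log L)/L\}.
\]
Consider the reference law under which $U\sim P_U(\cdot|\Bc)$, the data $\mset\sim P_*^{\otimes N}$ are independent of $U$, and $U'$ is drawn from $\mset$ by the same kernel as before. Under this law, $U$ is independent of $U'$ and has a bounded density. So $\mathcal E$ has probability $O(((\log L)/L)^d)$.

The density of $\mathbb P_\Bc$ with respect to the reference law is $\prod_{i=1}^N\Lambda_U(\Zb_i)$. H\"older's inequality and \eqref{eq:renyi} give
\[
\mathbb P_\Bc(\mathcal E)^{(1+\gamma)/\gamma}=O\Bigl(L^{d(1-\gamma^2)}\Bigl(\frac{\log L}{L}\Bigr)^d\Bigr)=o(1).
\]
By \eqref{eq:kernel}, $|\E_\Bc\Kc(U,U')|\le2^d\,\mathbb P_\Bc(\mathcal E)+O(1/\log L)=o(1)$.

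\medskip\noindent
\textbf{Step 5: conclusion.} The indicator of $\{U\in\Bc\}$ is a function of $U$, so conditioning on it cannot increase $I(U;Y|X,\mset)$. On this event, the mean of $Y$ given $(U,X,\mset)$ is $bf_X(U)$. Pinsker's inequality gives
\begin{align*}
I(U;Y|X,\mset)&\ge P_U(\Bc)\,\frac{b^2}2\,\E_\Bc\Bigl[\bigl(f_X(U)-\E_\Bc[f_X(U)|X,\mset]\bigr)^2\Bigr]\\
&=P_U(\Bc)\,\frac{b^2}2\bigl(\E_\Bc\Kc(U,U)-\E_\Bc\Kc(U,U')\bigr)\\
&\ge\bigl((1-\gamma)^2-o(1)\bigr)\frac{d\log L}{Nm}.
\end{align*}
By \eqref{eq:gap} and \eqref{eq:small}, the same lower bound holds for $\Gap(N,m)$, uniformly in $m$. Substituting the two choices of $L$ and letting $\gamma\to0$ proves (i) and (ii). \qed

\section{Proof of Theorem~\ref{thm:fixed}}

We use two classical facts from several complex variables \cite[Chapter~II]{GR}. The first is that the ring of germs of holomorphic functions at a point is Noetherian. The second is Cartan's division theorem with bounds. Let $g_1,\dots,g_p$ be holomorphic on an open set $\Omega$, and let $\omega\in\Omega$. Then there are a neighborhood $\Omega'\subset\Omega$ of $\omega$ and $K<\infty$ with the following property. Every bounded holomorphic $g$ on $\Omega$ whose germ at $\omega$ lies in the ideal generated by the $g_j$ can be written on $\Omega'$ as $\sum_ja_jg_j$, with $|a_j|\le K\sup_\Omega|g|$.

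Fix a patch and a channel, and let $F_\xi$ and $M$ be as in \eqref{eq:F}. Let $\mathcal T$ be the set of bounded real measurable functions $\phi$ with $\int(\phi^2/M)\,dQ_0\le1$. For $\phi\in\mathcal T$, put
\[
g_\phi(\xi,\xi')=\int(F_\xi-F_{\xi'})\,\phi\,dQ_0 .
\]
These functions are holomorphic on $\Omega=\mathbb D\times\mathbb D$. By the Cauchy--Schwarz inequality, they are bounded there by $2(\int M^3dQ_0)^{1/2}\le2\sqrt2$. For $\xi,\xi'\in\Cc$, the $\chi^2$ bound and duality give
\[
\KL(Q_\xi\|Q_{\xi'})\le\int(F_\xi-F_{\xi'})^2M\,dQ_0=\sup_{\phi\in\mathcal T}g_\phi(\xi,\xi')^2 .
\]

At each point of $\Cc\times\Cc$, the ideal generated by the germs of all the $g_\phi$ is generated by finitely many of them. By Cartan's theorem, near that point $\sup_\phi|g_\phi|$ is at most a constant times the sum of the moduli of these generators. By compactness, a single finite list $\phi_1,\dots,\phi_p\in\mathcal T$ works on all of $\Cc\times\Cc$. Let $\mu(\xi)=(\int\phi_j\,dQ_\xi)_{j\le p}\in\R^p$. The $\phi_j$ are bounded, and $\|Q_\xi-Q_{\xi'}\|_1\le2h(\xi,\xi')$. So there are constants $c_1,c_2$ with
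\[
\sqrt{\KL(Q_\xi\|Q_{\xi'})}\le c_1\|\mu(\xi)-\mu(\xi')\|_2\le c_2\,h(\xi,\xi')\qquad(\xi,\xi'\in\Cc).
\]
Covering Euclidean balls in $\R^p$ now gives $\Nc(\rho\eps,\eps)\le(c_3\rho)^p$ for all $\eps>0$ and $\rho\ge1$.

Use \eqref{eq:block} with $n=\lceil N/2\rceil$, so that $(N+1)/n\le3$ and $N+1-n\ge N/2$. There are finitely many patches, so $H(V)$ is bounded uniformly over hyperpriors. By Lemma~\ref{lem:local}, the other term is bounded uniformly over hyperpriors and over $N$. This proves $\Delta_N\le c/N$. The bound on $\Gamma_k$ follows in the same way, conditionally on $U$ and with the identity kernel. \qed

\end{document}
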